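# Proper Fréchet Mean Networks Are Identifiable and Have Minimal Depth on Non-Flat Symmetric Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**—ManifoldNet processes manifold-valued data by composing weighted Fréchet means (wFMs). Its authors state that such layers collapse to one layer in constant curvature, and conjecture that they do not otherwise. We study a stronger property. Call a network proper if each mean has at least three distinct parents and none is a trivial echo of a parent. Unpadded convolutional stacks with windows of at least three positions are proper. On every non-flat symmetric space, and for a generic metric on any manifold of dimension at least two, we prove that equivalent proper networks have the same graph and the same weights. This holds for all fixed positive weights and at every depth and width. Moreover, no equivalent wFM network, proper or not, has fewer layers or fewer means. On spheres, hyperbolic spaces and positive definite matrices, the depth bound persists when elementary operations are free. In particular, the collapse theorem fails for fixed weights in every nonzero constant curvature. All statements concern exact equality of exact means. The main step shows that the units of a proper network on the sphere or the hyperbolic plane are algebraically independent.

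**Index Terms**—Weighted Fréchet mean, identifiability, collapsibility, symmetric spaces, Ax–Schanuel theorem

## 1 Introduction

Images whose pixels are covariance matrices, directions or subspaces call for networks whose features stay on a manifold. Chakraborty, Bouza, Manton and Vemuri [1] build such a network, ManifoldNet, from weighted Fréchet means. In Euclidean space a composition of averages is one average, so it is natural to ask whether depth contributes anything. Theorem 2 of [1] states that a multi-layer ManifoldNet is equivalent to a single layer in constant sectional curvature. Conjecture 1 of [1] predicts the opposite in non-constant curvature.

It helps to separate three questions: (i) does some deep network differ from every single layer, (ii) what is the least depth at which a given network can be computed, and (iii) does the computed function determine the network? The statements of [1] concern (i). This paper addresses (ii) and (iii), with weights that are fixed independently of the input, as they are after training.

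Several earlier works bear on (i). Nava-Yazdani [2, Example 4.2] shows on the sphere that iterated geodesic averaging of three points differs from the corresponding curve of wFMs. Lytchak and Petrunin [3] prove that, for generic metrics in dimension at least three, finitely many rounds of geodesic interpolation do not in general fill a convex hull. Collapse is known for other architectures, such as layers sharing one tangent chart [4] and certain bilinear layers on positive definite matrices [5]. None of these results determines the least depth of a given wFM network.

For Euclidean networks, question (iii) goes back to Sussmann [6] and Fefferman [7]. Recent work treats ReLU networks [8] and polynomial networks [9]. We follow Vlačić and Bölcskei [10] in deducing identifiability from an independence property of the union of two networks. Our transcendence tool is Ax's theorem [11]. The closed spaces of Section 2.4 are a linearized form of the self-sufficient sets used by Kirby [12], following Hrushovski. We know of no earlier identifiability theorem for wFM networks.

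Our contributions, for proper networks on non-flat symmetric spaces and for generic metrics, are:

1. identifiability for every choice of weights (Theorem 1);
2. exact minimality of depth and size among all wFM networks (Theorem 2).

On the standard data manifolds we extend the depth bound to circuits with free elementary operations. On non-flat symmetric spaces we also identify the whole classifier from its class probabilities (Corollary 2).

## 2 Identifiability and Minimality of wFM Networks

### 2.1 Networks and Main Statements

Let $o$ be a point of a Riemannian manifold $\mathcal M$, and let $B$ be a sufficiently small ball about $o$. For points $x_i\in B$ and positive weights $w_i$ summing to one, the wFM is the minimizer of $\sum_i w_i d^2(\cdot,x_i)$. It is the unique $m\in B$ satisfying the *balance equation* [13]

$$\sum_i w_i\,\mathrm{Log}_m x_i=0. \tag{1}$$

**Definition 1 (Networks).** The inputs $X_1,\dots,X_N$ are *units* of depth $0$. If $p_1,\dots,p_k$ are distinct units and the $w_i>0$ sum to one, then the set $v=\{(p_i,w_i)\}$ is a *mean unit*. Its *parents* are the $p_i$, its depth is one more than their largest depth, and it computes their wFM.

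A *network* $\mathcal N$ is a finite list of output units. Its depth is their largest depth. Its size $|\mathcal N|$ is the number of mean units among the outputs and their ancestors. Two networks or units are *equivalent at $o$* if they agree on $B^N$ for some ball $B$ about $o$.

A unit records its entire ancestry. Thus two networks are equal exactly when their weighted graphs agree after renaming neurons, merging duplicates and deleting unused neurons.

**Definition 2 (Proper networks).** An *echo* of $v=\{(p_i,w_i)\}$ is a unit $\{(v,s)\}\cup\{(p_i,(1-s)w_i)\}$ with $0<s<1$. A network or set of units is *proper* if each of its mean units has at least three parents and is not an echo.

Some restriction of this kind is necessary. By (1), an echo of $v$ computes $v$ on every manifold. Also, any network built on two points computes a single wFM of them.

*Which Manifolds?* Call $(\mathcal M,o)$ *admissible* if, for $\Sigma=\mathbf S^2$ or for $\Sigma=\mathbf H^2$, any two units equivalent at $o$ are also equivalent on $\Sigma$.

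**Proposition 1.** *The pair $(\mathcal M,o)$ is admissible in each of the following cases.*

*(a) A totally geodesic surface of constant nonzero curvature passes through $o$. This includes every point of a non-flat symmetric space, and of a manifold of constant nonzero curvature and dimension at least two.*

*(b) $\dim\mathcal M\ge2$, the metric belongs to a certain residual set in the Whitney $C^\infty$ topology, and $o$ is arbitrary.*

**Proof.** A solution of (1) in a totally geodesic surface also solves (1) in $\mathcal M$, and rescaling the metric does not change means. This proves the first assertion of (a). Compact irreducible symmetric spaces contain such surfaces [14, Ch. VII, §11]. Duality and the local product decomposition give them in the other non-flat symmetric spaces. Part (b) is proved in Appendix B. □

**Theorem 1 (Identifiability).** *If $(\mathcal M,o)$ is admissible, then two proper networks that are equivalent at $o$ are equal.*

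For the lower bounds we allow more general competitors. A *circuit* is a finite acyclic computation on the ambient coordinates of the inputs, with two kinds of gates.

- An *elementary gate* evaluates a real semialgebraic function, or one of $\exp,\log,\sin,\arctan$.
- A *mean gate* evaluates a wFM, with fixed positive weights, of any number of points in some $\mathbf S^r$, $\mathbf H^r$ or $\mathrm{SPD}(r)$. On a sphere the points must lie in a ball of radius less than $\pi/4$. The *dimension* of the gate is that of its manifold.

Here $\mathrm{SPD}(r)$ carries the affine-invariant metric. The *mean depth* of a circuit is the largest number of mean gates on a directed path.

**Theorem 2 (Minimality).** *Let $\mathcal N$ be a proper network of depth $L$.*

*(a) If $(\mathcal M,o)$ is admissible, then every network equivalent to $\mathcal N$ at $o$, proper or not, has depth at least $L$ and size at least $|\mathcal N|$.*

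*(b) Let $\mathcal M$ be $\mathbf S^n$, $\mathbf H^n$ or $\mathrm{SPD}(n)$, with $n\ge2$. Every circuit computing $\mathcal N$ on $B^N$, for some ball $B$, has mean depth at least $L$. The dimensions of its mean gates sum to at least $2|\mathcal N|$.*

### 2.2 Derivations on the Model Surfaces

We now work on $\Sigma\subset\{x\in\mathbf R^3:\langle x,x\rangle=1\}$. For the sphere the form is Euclidean and we put $\varepsilon=\sqrt{-1}$. For the hyperbolic plane it has signature $(+,-,-)$ and we put $\varepsilon=1$. A dot denotes the Riemannian inner product.

Write $\mathrm{cs}\,\theta=\cosh\varepsilon\theta$, $\mathrm{sn}\,\theta=\varepsilon^{-1}\sinh\varepsilon\theta$ and $\theta_{pq}=d(p,q)$. Then

$$\langle p,q\rangle=\mathrm{cs}\,\theta_{pq},\qquad \mathrm{Log}_pq=\theta_{pq}u_{pq},\qquad u_{pq}=\frac{q-\langle p,q\rangle p}{\mathrm{sn}\,\theta_{pq}}. \tag{2}$$

Hence $u_{pq}$ and $e^{\varepsilon\theta_{pq}}$ are algebraic functions of $(p,q)$.

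Take $B$ of radius $\pi/5$ about $(1,0,0)$. For a unit $v=\{(p_i,w_i)\}$, abbreviate $\theta_i=\theta_{vp_i}$ and $u_i=u_{vp_i}$. The Hessian of $\frac12\sum_i w_id^2(\cdot,p_i)$ at $v$ is

$$H_v=\sum_iw_i\Big(u_i\otimes u_i+\frac{\theta_i\,\mathrm{cs}\,\theta_i}{\mathrm{sn}\,\theta_i}\,u_i^\perp\otimes u_i^\perp\Big). \tag{3}$$

It is positive definite, so every unit is real analytic on $B^N$.

Let $U\subset B^N$ be a connected open set, which we shrink finitely many times as needed. Let $\mathcal K$ be the fraction field of the complex-valued analytic functions on $U$. Let $\mathcal D$ be the $\mathcal K$-space of $\mathbf C$-linear derivations of $\mathcal K$ that annihilate the coordinates of the inputs. These are abstract derivations. They obey the chain rule for algebraic functions, but need not obey it for the exponential. For analytic $y$, define the *defect*

$$c_D(y)=Dy-e^{-y}De^y .$$

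It is $\mathbf Q$-linear in $y$ and vanishes on constants.

We use the following theorem of Ax [11, Theorem 3]. Let $\Delta$ be a set of derivations of a field of characteristic zero, with common field of constants $C$. Suppose that $y_1,\dots,y_n$ are $\mathbf Q$-linearly independent modulo $C$, and that $Dy_i=Dz_i/z_i$ for all $D\in\Delta$. Then

$$\operatorname{trdeg}_C C(y,z)\ge n+\operatorname{rank}(Dy_i)_{D,i}.$$

**Lemma 1.** *Let $\Lambda$ be a finite-dimensional $\mathbf Q$-space of analytic functions modulo constants. Every $\mathbf Q$-linear map $\Lambda\to\mathcal K$ equals $c_D$ for some $D\in\mathcal D$.*

**Proof.** Choose a basis $y_1,\dots,y_n$, and let $\tau$ be the transcendence degree of $\mathbf C(y,e^y)$. The $\mathbf C$-derivations from this field to $\mathcal K$ form a space of dimension $\tau$, and each extends to $\mathcal K$.

Let $r$ be the dimension of the kernel of $D\mapsto(c_D(y_i))_i$ on this space. A member of the kernel is determined by the values $Dy_i$. Apply Ax's theorem to extensions of the members of the kernel, together with the partial derivatives on $U$. It gives $\tau\ge n+r$, so the map is onto $\mathcal K^n$.

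Finally, use the last two ambient coordinates of each input as coordinates $\xi_j$ on $U$. Replacing $D$ by $D-\sum_j(D\xi_j)\,\partial/\partial\xi_j$ puts it in $\mathcal D$ and changes no defect. □

*Response of a Network to Defects.* For distinct points $p,q$, put $c_{pq}=c_D(\varepsilon\theta_{pq})/\varepsilon$. By (2) and the algebraic chain rule,

$$D\theta_{pq}=c_{pq}+\delta_{pq},\qquad \delta_{pq}=-u_{pq}\cdot Dp-u_{qp}\cdot Dq. \tag{4}$$

Thus $D\,\mathrm{Log}_pq$ is the ordinary differential applied to $(Dp,Dq)$, plus $c_{pq}u_{pq}$. Applying $D$ to (1) gives

$$H_v\,Dv=\sum_iw_i\big(c_{vp_i}u_i+J_i\,Dp_i\big), \tag{5}$$

where $J_i$ is the invertible differential of $\mathrm{Log}_v$ at $p_i$.

*Transfer to the Zariski Closure.* A finite set $P$ of units defines an analytic map $\Phi:U\to\Sigma^P$. The real Zariski closure of its image is irreducible. After shrinking $U$, the image lies in a small connected open piece $Y$ of the smooth locus of this closure.

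An analytic algebraic function on $Y$ that vanishes on $\Phi(U)$ vanishes on $Y$. Otherwise its minimal equation, with denominators cleared, would have a nonzero constant coefficient vanishing on $\Phi(U)$. We call this fact *transfer*. By exponentiation, transfer also applies to relations $\sum_e b_e\theta_e=\text{const}$ with rational coefficients $b_e$.

### 2.3 Algebraic Independence of the Units

Call a finite set $P$ of units *ancestral* if it contains the inputs and the parents of its members. Call it *free* if $Y$ is open in $\Sigma^P$. Equivalently, its coordinates generate a field of transcendence degree $2|P|$.

**Theorem 3.** *On $\mathbf S^2$ and $\mathbf H^2$, every proper ancestral set is free.*

The *star* of a mean unit $v$ consists of the pairs $\{v,p_i\}$, which we call *edges*. Different stars are disjoint. A family $(t_e)$ in $\mathcal K$, indexed by all pairs in $P$, is *balanced* if $\sum_iw_it_{vp_i}u_i=0$ at each mean unit $v$. If $P$ is free, we may assume that its points are distinct and that no three are collinear.

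We will use the mixed second derivative of the distance,

$$\partial_p\partial_q\,d(p,q)(\xi,\eta)=-\frac{(\xi\cdot \mathbf n)(\eta\cdot \mathbf n)}{\mathrm{sn}\,d(p,q)}, \tag{6}$$

where $\mathbf n$ is a parallel unit normal along the geodesic $pq$.

**Lemma 2.** *Let $P$ be proper, ancestral and free.*

*(a) For every balanced $t$ there is $D\in\mathcal D$ with $Dp=0$ for all $p\in P$ and $D\theta_e=t_e$ for all pairs $e$.*

*(b) The distances $\theta_e$ are $\mathbf R$-linearly independent modulo constants.*

**Proof.** A rational relation among the $\theta_e$ transfers to an open subset of $\Sigma^P$, where (6) forces each coefficient to vanish. Lemma 1 therefore provides $D$ with $c_e=t_e$ for all $e$. Induction using (5) gives $Dp=0$, and (4) then proves (a).

Now suppose that $\sum b_e\theta_e$ is constant, with $b_e$ real. By (a), $\sum b_et_e=0$ for all balanced $t$. Hence $b_e=0$ whenever $e$ is not an edge. For three edges of one star, take $t_1=\det(u_2,u_3)/w_1$ and its cyclic analogues, with all other entries zero. This gives

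$$\sum_{\rm cyclic}(b_1/w_1)\det(u_2,u_3)=0.$$

By transfer, this holds for an open set of triples of directions. Therefore $b_1=b_2=b_3=0$. □

We also need an elementary geometric fact, which is proved in Appendix A.

**Lemma 3.** *Let $x_1,x_2,x_3$ be distinct members of a finite index set $P$. Let $\lambda_1,\lambda_2,\lambda_3$ be nonzero real linear combinations of the pairwise distance functions on $B^P$. Suppose that every configuration in some nonempty open set admits a point $m$ with $d(m,x_i)=\lambda_i$ for $i=1,2,3$. Then there is $p\in P$ with $\lambda_i=d(p,x_i)$ for $i=1,2,3$.*

**Proof of Theorem 3.** The set of inputs is free. By induction, let $P$ be proper, ancestral and free. Add a unit $m=\{(x_i,w_i)\}_{i=1}^k\notin P$ with parents in $P$, where $k\ge3$ and $m$ is not an echo.

*Step 1: $m$ is a new function.* Suppose that $m$ computes the same function as $p\in P$. Applying the derivations of Lemma 2(a) to (1) gives

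$$\sum_{i:\,x_i\ne p}w_i\,t_{px_i}\,u_{px_i}=0\quad\text{for every balanced }t. \tag{7}$$

Suppose that some $x_i\neq p$ is not a parent of $p$. If $\{p,x_i\}$ is not an edge, let $t$ be its indicator. Otherwise this pair lies in the star of $x_i$, and we take $t=\theta$ on that star and zero elsewhere. In both cases exactly one term of (7) survives, which is impossible.

So every $x_i\ne p$ is a parent of $p$. Let $w'$ be the weights of $p$, and regard $w$, extended by zero, as a function on the parents of $p$. The directions from $p$ to any three parents satisfy one linear relation up to scale, and all three of its coefficients are nonzero. Taking $t$ supported on these three edges in (7) shows that $w_j/w_j'$ is the same for all three. Thus $m$ is $p$ or an echo of $p$, a contradiction.

*Step 2: a dimension count.* Let $Y$ be associated with $P\cup\{m\}$, and suppose that its codimension $\nu$ is positive. Since $P$ is free, $\nu\in\{1,2\}$. After shrinking, the points are distinct on $Y$, no three points of $P$ are collinear, and $Y\to\Sigma^P$ is a submersion. Its fibres have tangent spaces $\mathcal T\subset T_m\Sigma$ of dimension $2-\nu$.

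Write $\theta_i=d(m,x_i)$ and $u_i=u_{mx_i}$. Let $\mathcal R\subset\mathbf R^k$ be the real span of the rational vectors $a$ for which

$$\sum_ia_i\theta_i=\sum_{\{p,q\}\subset P}b_{pq}\theta_{pq}+\text{const} \tag{8}$$

holds on $U$ with rational $b_{pq}$. These identities transfer to $Y$. Put

$$\mathcal R'=\{(w_ic_i)_i:c\perp\mathcal R\},\qquad u(a)=\sum_i a_iu_i .$$

Positivity of the weights gives $\mathbf R^k=\mathcal R\oplus\mathcal R'$. The map $u$ is onto $T_m\Sigma$, because the parents are not collinear.

Differentiating (8) along a fibre gives $u(\mathcal R)\perp\mathcal T$, so $\dim u(\mathcal R)\le\nu$.

For $c\perp\mathcal R$, Lemma 1 provides $D$ with $c_{mx_i}=c_i$ and with zero defects on all pairs in $P$. These prescriptions are consistent because they respect every relation (8). By (5), $Dp=0$ for $p\in P$, and $Dm=H_m^{-1}\sum w_ic_iu_i$. Since $D$ annihilates the polynomial equations of $Y$ evaluated along $\Phi$, we have $Dm\in\mathcal T$. Hence $\dim u(\mathcal R')\le2-\nu$ on $\Phi(U)$, and by transfer on $Y$.

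Surjectivity of $u$ now forces

$$\dim u(\mathcal R)=\nu,\qquad \dim u(\mathcal R')=2-\nu\qquad\text{throughout }Y. \tag{9}$$

*Step 3: $\mathcal R'\neq0$.* Otherwise $\theta_i=\lambda_i+\kappa_i$ for each $i$, where $\kappa_i$ is constant and $\lambda_i$ is a rational combination of distances in $P$.

Multiply the expressions obtained from $\kappa_i+\lambda_i-\theta_i$ by all sign changes of the distances. The product is a polynomial in squared distances, so it is analytic on $B^N$. It vanishes on $U$, and hence everywhere. When all inputs coincide it equals a power of $\kappa_i$. Therefore $\kappa_i=0$.

Lemma 3 applies on the projection of $Y$. It gives $p\in P$ with the same distances as $m$ to three non-collinear points. Thus $m=p$ as functions, contradicting Step 1.

*Step 4: $Y$ is defined by angles.* Describe each $p\in P$ by polar coordinates $(r_p,\phi_p)$ about $m$, using a local orthonormal frame. We claim that $\phi=(\phi_{x_1},\dots,\phi_{x_k})$ has rank at most $k-\nu$ on a nonempty open part of $Y$.

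Suppose first that $\nu=1$. Since $k\ge3$, one of $\mathcal R,\mathcal R'$ contains two independent vectors $a,a'$. By (9),

$$0=\det(u(a),u(a'))=\sum_{i<j}(a_ia'_j-a_ja'_i)\sin(\phi_{x_j}-\phi_{x_i}).$$

This is a nontrivial analytic equation in the angles, so the claim holds.

Suppose next that $\nu=2$. Choose $0\ne b\in\mathcal R'$, so that $u(b)=0$ by (9). If the $u_i$ with $b_i\ne0$ are somewhere not all parallel, this equation has rank two in the angles near that point, and the claim holds.

Otherwise $b$ has exactly two nonzero entries $b_i,b_j$, because no three parents are collinear. Then $u_i=\pm u_j$ and $b_j=\mp b_i$. In that case $|\theta_i\mp\theta_j|=d(x_i,x_j)$, so $b\in\mathcal R$. This contradicts $\mathcal R\cap\mathcal R'=0$, and the claim is proved.

*Step 5: sliding along rays.* Since $Y$ has codimension $\nu$, the rank bound forces its tangent spaces to contain $\ker d\phi$ on that open part. We may therefore vary all radii $r_p$ independently, with $m$ and the angles fixed, and remain in $Y$.

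Apply $\partial_{r_p}\partial_{r_q}$ to (8). By (6), $b_{pq}=0$ unless $m,p,q$ are collinear. For a collinear pair, one of the following holds:

- $\theta_{pq}=\pm(r_p-r_q)$ and $u_{mp}=u_{mq}$;
- $\theta_{pq}=r_p+r_q$ and $u_{mp}=-u_{mq}$.

Thus (8) is an affine identity in the radii. Substitute $u_{mp}$ for $r_p$ in its linear part. Every term on the right vanishes, so $u(a)=0$. Hence $u(\mathcal R)=0$, contradicting (9). Therefore $\nu=0$. □

**Proof of Theorem 1.** By admissibility, the two networks are equivalent on $\Sigma$. Their units and the inputs together form a proper ancestral set, which is free by Theorem 3. Distinct members of a free set compute distinct functions. Corresponding outputs are therefore the same unit. □

*Take-Home Message.* On the model surfaces, each new unit of a proper network is algebraically independent of all earlier units, whatever its weights.

### 2.4 Lower Bounds on Depth and Size

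Theorem 3 does not apply to an arbitrary competitor. We instead attach a linear operator to each computation and compare invariant subspaces.

*Closed Spaces.* Let $\Lambda$ be as in Lemma 1, and extend $c_D$ linearly to $\Lambda_{\mathcal K}=\Lambda\otimes_{\mathbf Q}\mathcal K$. Say that $\Lambda$ *controls* $f$ if $Df=0$ whenever $D\in\mathcal D$ and $c_D|_\Lambda=0$.

By Lemma 1, there is then a unique $\hat f\in\Lambda_{\mathcal K}$ with $Df=c_D(\hat f)$ for all $D\in\mathcal D$. Uniqueness in $\Lambda+\Lambda'$ shows that, if $\Lambda$ and $\Lambda'$ both control $f$, then so does $\Lambda\cap\Lambda'$.

Call $\Lambda$ *closed* if it controls each of its elements. The formula $Ay=\hat y-y\otimes1$ then defines a $\mathcal K$-linear operator on $\Lambda_{\mathcal K}$, characterized by

$$e^{-y}De^y=c_D(Ay)\qquad(y\in\Lambda,\ D\in\mathcal D).$$

These operators agree under inclusion of closed spaces, and intersections of closed spaces are closed. We call a subspace of $\Lambda\otimes_{\mathbf Q}\mathbf R$ *invariant* if its $\mathcal K$-span is $A$-invariant.

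Let $P$ be the ancestral set generated by a proper network $\mathcal N$. For ancestral $Q\subset P$, let $\Lambda_Q$ be spanned by $y_e=\varepsilon\theta_e$, where $e$ runs over the stars of $Q$. These elements form a basis by Lemma 2, and $\Lambda_Q$ is closed by (4) and (5).

We have $Ay_e=\sum_fA_{ef}y_f$, where $\delta_e=\sum_fA_{ef}c_f$. This matrix is block triangular with respect to the stars. The diagonal block at $v$ is

$$A_{ij}=-w_j\,u_i\cdot H_v^{-1}u_j. \tag{10}$$

Its nonzero eigenvalues are those of $-H_v^{-1}G_v$, where $G_v=\sum w_iu_i\otimes u_i$. By (3), $0<G_v<H_v$. Counting multiplicities, we conclude that

$$A\text{ has exactly }2|\mathcal N|\text{ eigenvalues outside }\{0,-1\}\text{ on }\Lambda_P. \tag{11}$$

**Lemma 4.** *Every invariant subspace $V\subset\Lambda_P\otimes\mathbf R$ equals $\Lambda_Q\otimes\mathbf R$ for some ancestral $Q\subset P$.*

**Proof.** Let $F$ be generated over $\mathbf C$ by the coordinates of $P$. By Theorem 3, it is the function field of a product of complex quadrics. For each edge put $s_e=\mathrm{sn}\,\theta_e$ and $g_e=\theta_e/s_e$.

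The balance equations are linear in the $g_e$ over $F$. In each star they express two of the $g_e$ in terms of the others. By Lemma 2(a), derivations over $F$ take arbitrary values on the remaining $g_e$. Thus $F_0=F((g_e)_e)$ is purely transcendental over $F$.

No nonempty product of distinct elements $s_{pq}^2=\pm(\langle p,q\rangle^2-1)$ is a square in $F$. To see this, choose a complex configuration where $q-p$ is a nonzero null vector for one pair in the product, and all other factors are nonzero. The product has a simple zero along a smooth hypersurface there.

These products remain nonsquares in $F_0$. Hence the products of distinct $s_e$, including the empty product, are linearly independent over $F_0$. By (2), the vectors $s_{pq}u_{pq}$ are defined over $F$, and $H_v,J_i$ are defined over $F_0$. Consequently $A_{ef}\in s_es_fF_0$.

For $x\in V$ and a real covector $\ell$ annihilating $V$, we have $\sum x_eA_{ef}\ell_f=0$. Linear independence gives

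$$x_eA_{ef}\ell_f+x_fA_{fe}\ell_e=0\qquad(e\neq f).$$

So the $\mathcal K$-span of $V$ is invariant under the operator $C_{ef}$ that sends $y_e\mapsto A_{ef}y_f$ and $y_f\mapsto A_{fe}y_e$, and kills all other basis vectors.

Within a star, join $e\ne f$ when $A_{ef}\ne0$. This relation is symmetric by (10). Each $e$ misses at most one other $f$, because the directions are pairwise non-parallel. The resulting graph has at least three vertices, so it is connected and some $e$ has two neighbours $f,f'$.

The operator $C_{ef}^2C_{ef'}^2$ is a nonzero multiple of the coordinate projection onto $y_e$. Composing it with the operators $C$ along paths gives every matrix unit within the star. Therefore $V$ is spanned by whole stars.

Suppose that $V$ contains the star of $v$. Let $p$ be a mean unit which is a parent of $v$ and is not an ancestor of another parent of $v$. By (5), defects supported on the star of $p$ produce an arbitrary $Dp$ and leave the other parents of $v$ fixed. They therefore produce an arbitrary $Dv$.

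By (4), for an edge $e$ from $v$ to another parent, $A_{ef}\ne0$ for some $f$ in the star of $p$. Applying $C_{ef}$ shows that $V$ contains this star. Every mean ancestor of $v$ is reached by such steps, by following a longest path. □

*The Effect of One Layer.* A layer of parallel means has a quite different invariant subspace structure.

**Lemma 5.** *Let $\Lambda$ be closed and control the arguments of finitely many mean gates. There is a closed $\Lambda'\supset\Lambda$ controlling their outputs, such that:*

*(a) the rank of $A$ on $\Lambda'/\Lambda$ is at most the sum of the gate dimensions;*

*(b) every invariant subspace of $(\Lambda'/\Lambda)\otimes\mathbf R$ has an invariant complement.*

**Proof.** Discard any gate whose output is identically one of its arguments. For a remaining gate with output $m$, write (1) as $\sum_\alpha w_\alpha\theta_\alpha E_\alpha=0$, as follows.

On a sphere or hyperbolic space, each argument gives one term. Here $\theta_\alpha$ is its distance from $m$, $E_\alpha$ is its unit direction, and $y_\alpha=\varepsilon\theta_\alpha$, with $\varepsilon$ chosen for the gate's manifold.

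On $\mathrm{SPD}(r)$, take for each argument $x$ the spectral decomposition

$$Z=m^{-1/2}xm^{-1/2}=\sum_\alpha e^{\theta_\alpha}\Pi_\alpha$$

over distinct eigenvalues. It is analytic after shrinking $U$. Put $E_\alpha=m^{1/2}\Pi_\alpha m^{1/2}$, $\varepsilon=1$ and $y_\alpha=\theta_\alpha$, and let $w_\alpha$ be the weight of $x$. In all cases $|E_\alpha|^2$ is a positive constant.

Let $c_D|_\Lambda=0$, so that $D$ annihilates the arguments. Put $c_\alpha=c_D(y_\alpha)/\varepsilon$ and $\delta_\alpha=D\theta_\alpha-c_\alpha$. If $H$ is the positive definite Hessian of the gate, then

$$H\,Dm=\sum_\alpha w_\alpha c_\alpha E_\alpha,\qquad \delta_\alpha=-\frac{E_\alpha\cdot Dm}{|E_\alpha|^2}. \tag{12}$$

In constant curvature this follows exactly as (4) and (5) do. For matrices, differentiating the spectral decomposition gives

$$\Pi_\alpha(D\log Z)\Pi_\beta=\frac{\theta_\alpha-\theta_\beta}{e^{\theta_\alpha}-e^{\theta_\beta}}\,\Pi_\alpha(DZ)\Pi_\beta\qquad(\alpha\ne\beta),$$

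$$\Pi_\alpha(DZ)\Pi_\alpha=e^{\theta_\alpha}\delta_\alpha\Pi_\alpha,\qquad \Pi_\alpha(D\log Z)\Pi_\alpha=(\delta_\alpha+c_\alpha)\Pi_\alpha .$$

By the divided-difference formula for the derivative of a matrix function [15, Ch. V], $D\log Z$ is the ordinary differential applied to $DZ$, plus $\sum c_\alpha\Pi_\alpha$. Since $\mathrm{Log}_mx=m^{1/2}(\log Z)m^{1/2}$, the first equation of (12) follows. Taking traces, with $Dx=0$, gives the second:

$$\delta_\alpha\operatorname{tr}\Pi_\alpha=-\operatorname{tr}\big(\Pi_\alpha m^{-1/2}(Dm)m^{-1/2}\big).$$

Let $\Lambda'$ be spanned by $\Lambda$ and the $y_\alpha$ of all the gates. By (12), it is closed and controls the outputs. Modulo $\Lambda$ we have $Ay_\alpha=\sum_\beta\Gamma_{\alpha\beta}y_\beta$, where $\Gamma$ has one diagonal block per gate:

$$\Gamma_{\alpha\beta}=-\frac{w_\beta\,E_\alpha\cdot H^{-1}E_\beta}{|E_\alpha|^2}.$$

This proves (a).

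On the space with the $y_\alpha$ as a formal basis, this operator is self-adjoint for the constant positive diagonal form with entries $(w_\alpha|E_\alpha|^2)^{-1}$. Orthogonal complements of real invariant subspaces are therefore invariant. The space $(\Lambda'/\Lambda)\otimes\mathbf R$ is the quotient of this formal space by a real invariant subspace, so (b) follows. □

**Proof of Theorem 2.** We first prove (b). Each listed manifold contains, through any point, a totally geodesic rescaled copy of $\Sigma$ whose embedding is affine in ambient coordinates. For $\mathrm{SPD}(n)$ it is a congruence image of

$$(x_0,x_1,x_2)\longmapsto\begin{pmatrix}x_0+x_1&x_2\\x_2&x_0-x_1\end{pmatrix}\oplus I_{n-2}.$$

Restrict the inputs to this surface. After shrinking $U$, all gate values are analytic, and each semialgebraic gate is algebraic over its arguments. For semialgebraic gates this follows from cell decomposition [16].

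Let the circuit have mean depth $\ell$. Evaluate it in $\ell$ rounds of parallel mean gates, with the elementary gates taken one at a time before, between and after these rounds. We construct closed spaces $0=\Lambda_0\subset\Lambda_1\subset\cdots$, each controlling all values computed so far.

- For a semialgebraic gate, add nothing.
- For $e^f$ or $\sin f$, add $f$ or $\sqrt{-1}f$, respectively. The operator on the quotient is $-1$.
- For $\log f$ or $\arctan f$, add $\log f$ or $2\sqrt{-1}\arctan f$, respectively. The operator on the quotient is $0$.
- For a round of mean gates, use Lemma 5.

By Lemma 4, $\Lambda_j\cap\Lambda_P=\Lambda_{Q_j}$ for increasing ancestral sets $Q_j$. The last of these spaces controls every output $v$ of $\mathcal N$. If $v$ is a mean unit, defects supported on its star can make $Dv\ne0$. Hence the last $Q_j$ contains every output, and so equals $P$.

The final space therefore contains $\Lambda_P$. By (11), its operator has at least $2|\mathcal N|$ eigenvalues outside $\{0,-1\}$. Elementary steps contribute no such eigenvalues, so Lemma 5(a) gives the dimension bound.

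For the depth bound, note that $\Lambda_{Q_j}/\Lambda_{Q_{j-1}}$ embeds in $\Lambda_j/\Lambda_{j-1}$, compatibly with $A$. An elementary step adds at most one dimension, whereas a star has at least three. Such a step leaves $Q_j$ unchanged.

Suppose that a round of mean gates adds both a unit $v$ and one of its parents $p$. Let $Q'$ consist of $Q_{j-1}$, $p$ and the ancestors of $p$. The property in Lemma 5(b) passes to invariant subspaces. Hence the real span of $\Lambda_{Q'}/\Lambda_{Q_{j-1}}$ has an invariant complement in that of $\Lambda_{Q_j}/\Lambda_{Q_{j-1}}$. By Lemma 4, there is an ancestral $Q''$ with

$$Q'\cup Q''=Q_j,\qquad Q'\cap Q''=Q_{j-1}.$$

Since $v\notin Q'$, we have $v\in Q''$, and therefore $p\in Q''$. This gives $p\in Q_{j-1}$, a contradiction.

Each round thus raises the largest depth in $Q_j$ by at most one. Therefore $\ell\ge L$, which proves (b).

For (a), admissibility makes the competitor equivalent to $\mathcal N$ on $\Sigma$. There it is a circuit whose mean gates all have dimension two, and (b) applies. □

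*Take-Home Message.* The ancestry of a proper network is recorded in the invariant subspaces of $A$, and one round of means can reproduce only one further generation.

## 3 Consequences for the Architecture

### 3.1 ManifoldConv and ManifoldFC

**Corollary 1.** *Consider $L$ consecutive ManifoldConv layers of [1], without padding, with positive weights and with windows of at least three positions. This network is proper. At an admissible $(\mathcal M,o)$, no choice of its weights makes it equivalent to a wFM network of depth less than $L$.*

**Proof.** Units at different positions of a layer have different receptive fields, so they are distinct. Each mean unit therefore has at least three distinct parents. These parents all have the same depth, so the unit is not an echo. Apply Theorem 2(a). □

The invariant last layer of [1] forms the unweighted mean $M_u$ of the channels $Z_1,\dots,Z_d$. It returns $\operatorname{softmax}(W\mathbf o+\mathbf b)$, where $\mathbf o_i=d(M_u,Z_i)$. Call this classifier *proper* if the $Z_i$ are distinct and the network with output $M_u$ is proper.

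**Corollary 2.** *In the setting of Proposition 1(a), suppose that two proper classifiers have the same non-constant class probabilities on $B^N$. Then their wFM networks are equal. After matching channels, their matrices $(W\mid\mathbf b)$ differ only by adding one common row to every row.*

**Proof.** Restrict to the surface. The two classifiers have the same differences of logits. These differences are affine combinations of distances in the union of the two networks, which is free by Theorem 3. By Lemma 2(b), their coefficients agree.

Since the probabilities are non-constant, some distance has a nonzero coefficient. Hence $\{M_u,Z_i\}=\{M'_u,Z'_j\}$ for some $i,j$. Comparing the deeper members gives $M_u=M'_u$ as units, so the networks are equal. Equality of the coefficients gives the last assertion. □

### 3.2 Non-Constant Curvature Example: $\mathrm{SPD}(n)$

Corollary 1 proves Conjecture 1 of [1], for fixed weights, on $\mathrm{SPD}(n)$ with $n\ge2$. It does the same on every symmetric space of non-constant curvature, and for generic metrics.

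On $\mathrm{SPD}(n)$, Theorem 2(b) gives more. Congruences, geodesic interpolation, exponential and logarithm maps, and ReLU are all built from elementary gates. No finite number of them can save one wFM layer of a proper network, even if the remaining means are taken in larger matrix spaces.

### 3.3 Constant Curvature Example: $\mathbf S^n$ and $\mathbf H^n$

For fixed weights, Theorem 2 of [1] must be replaced by a dichotomy. In constant curvature and dimension at least two, a proper network of depth $L\geq1$ has least equivalent depth $1$ if the curvature is zero, and exactly $L$ otherwise. The first case is linearity of Euclidean means. The second is our Theorem 2(a).

The collapse statement does hold if the single layer may choose nonnegative weights after seeing the input. By (1) and (2), each unit is a positive ambient linear combination of its parents. Thus $v=\sum\alpha_iX_i$ with $\alpha_i\ge0$. Then $v$ satisfies (1) with weights proportional to $\alpha_i\,\mathrm{sn}(\theta_{vX_i})/\theta_{vX_i}$. These weights depend on the data, so they do not define a convolution kernel.

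## 4 Discussion and Conclusion

On non-flat symmetric spaces and for generic metrics, a proper wFM network is the only proper representation of its function. It also has the least depth and size among all wFM representations. No weights are exceptional.

Three limitations remain. First, the generic statement does not cover every individual non-flat metric, so we do not prove Conjecture 1 of [1] on all manifolds. Second, identifiability is not proved for networks containing two-parent units, such as those obtained from the recursive estimator of [1]. Such networks are, however, allowed as competitors in Theorem 2. Third, the results concern exact equality. They give no approximation rates and no stable procedure for recovering weights from noisy data.

## Appendix A: Proof of Lemma 3

*Reduction to the plane.* The Gram determinant of $m,x_1,x_2,x_3\in\mathbf R^3$ vanishes. Substituting $\mathrm{cs}\,\lambda_i$ for $\langle m,x_i\rangle$ gives an analytic identity on the connected space of configurations of distinct points of $B$.

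Evaluate this identity at the points $\mathrm{Exp}(sy_p)$, with the exponential based at the centre of $B$, and let $s\to0$. The coefficient of $s^6$ is a nonzero multiple of the Cayley–Menger determinant. This determinant therefore vanishes for planar configurations $(y_p)$. Here $\lambda_i=\sum_ea_{ie}d_e$ is now formed from the Euclidean distances $d_e$.

Write $y_i$ for $y_{x_i}$. If $y_1,y_2,y_3$ are not collinear, there is a unique $z\in\mathbf R^2$ for which $h=\lambda_i^2-|z-y_i|^2$ is independent of $i$. The Cayley–Menger determinant is $32h$ times the squared area of the triangle. Hence

$$\lambda_i^2=|z-y_i|^2\qquad(i=1,2,3). \tag{13}$$

*Each $\lambda_i$ has one term.* The $d_e^2$ are pairwise non-proportional irreducible real polynomials. The products of distinct $d_e$ are therefore linearly independent over the rational functions. So the determinant identity also holds for $\lambda_i^\sigma=\sum_e\sigma_ea_{ie}d_e$, for every choice of signs $\sigma_e$. Consequently (13) holds for these functions, with a real point $z^\sigma$.

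Let the $y_p$ tend to distinct collinear points $(t_p,0)$. By (13), $z^\sigma$ stays bounded. A limit point $(\mu,\eta)$ satisfies

$$(\lambda^\sigma_i)^2=(t_i-\mu)^2+\eta^2. \tag{14}$$

Thus the second divided difference of the values $(\lambda_i^\sigma)^2$ at $t_1,t_2,t_3$ is $1$ for every $\sigma$. Extract the coefficient of $\sigma_e\sigma_f$, where $e\neq f$. The three constants $a_{ie}a_{if}$ have vanishing second divided difference for all distinct $t_1,t_2,t_3$, so they are equal.

It follows that each $\lambda_i^2-\lambda_j^2$ is a polynomial in the planar coordinates. Hence $z$ is a rational function, and by (13) so is $\lambda_i^2$. Linear independence now gives $a_{ie}a_{if}=0$ for $e\ne f$. Each $\lambda_i$ is therefore a multiple of one distance.

*Identification of the point.* On the line, $\lambda_i^2=L_i^2$, where $L_i$ is a nonzero multiple of a difference $t_p-t_q$. Subtracting instances of (14), with all signs positive, gives

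$$2\mu=t_i+t_j-\frac{L_i^2-L_j^2}{t_i-t_j}\qquad(i\ne j).$$

The denominator of $\mu$ divides both $t_1-t_2$ and $t_1-t_3$, so $\mu$ is a linear form. By (14) and continuity, $|t_i-\mu|\le|L_i|$ everywhere. Hence $t_i-\mu=\gamma_iL_i$ for constants $\gamma_i$, and $\eta^2=(1-\gamma_i^2)L_i^2$.

If $\eta^2$ were not identically zero, the $L_i$ would be proportional. Then $t_1-t_2$ and $t_1-t_3$ would be proportional, which is false. Hence $\mu-t_i=\pm L_i$ for $i=1,2,3$.

So the coefficients of $\mu$ sum to one, and each $\mu-t_i$ has exactly two nonzero coefficients. In particular, $\mu$ has at most three. If it has three, each of $t_1,t_2,t_3$ must have coefficient one, contradicting the sum. If it has two, each of $t_1,t_2,t_3$ must occur in it, which is impossible.

Thus $\mu=t_p$ for some $p$, and $\lambda_i=\pm d(p,x_i)$. The sign is positive, since $\lambda_i$ is a distance on the original open set. □

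## Appendix B: Proof of Proposition 1(b)

Let $n=\dim\mathcal M$. Fix $N$, the unweighted graphs of two units, and an order $k$. Let $w\in\mathbf R^r$ list all their weights.

In a chart, consider the $k$-jet of the difference of the two units at a diagonal point $(q,\dots,q)$. It is a function $F_k(w,j)$ of the weights and of a finite jet $j$ of the metric $g$ at $q$. After multiplication by a power of $\det g(q)$, this function is polynomial. This follows by implicit differentiation of (1), whose derivative in $m$ on the diagonal is minus the identity.

Let $\mathcal W_k$ be the semialgebraic set of weights for which $F_k(w,\cdot)$ is not identically zero. For each such $w$, its zero set has codimension at least one. Hence the semialgebraic set

$$\{(j_0,\dots,j_r):\ F_k(w,j_0)=\dots=F_k(w,j_r)=0\text{ for some }w\in\mathcal W_k\}$$

has codimension at least $(r+1)-r=1$, and is nowhere dense.

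Fix $r+1$ distinct points, with a chart at each. Jets at these points can be perturbed independently. The metrics whose jets avoid the closure of the set above therefore form an open dense set. Intersect these sets over all $N$, all pairs of graphs, all $k$, and all such tuples from a countable dense subset of $\mathcal M$. The intersection is residual.

Take a metric in this intersection, and two units equivalent at a point $o$. Every $F_k$ vanishes at all points near $o$, and in particular at $r+1$ points of the dense subset. Thus $w\notin\mathcal W_k$ for every $k$. The two units therefore have the same Taylor series for every metric, including the analytic metric of $\mathbf H^2\times\mathbf R^{n-2}$. They are consequently equivalent on $\mathbf H^2$. □
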